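# Constant-Error Equilibria for a Fixed Temporal Objective Are PSPACE-Hard in Many-Agent Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In rational synthesis, each agent of a stochastic game pursues its own temporal objective, and one seeks a strategy profile from which no agent gains much by deviating. Over a finite horizon such profiles always exist, and recent work tries to learn them. We prove that, when the number of agents is part of the input, finding any one of them is PSPACE-hard at a small absolute constant error. Hardness persists if only the *average* regret of the agents must lie below that constant. Our games are acyclic and explicitly given, at most two agents choose at a time, and no payoff constraint is imposed. Every agent has the same $\mathrm{LTL}_f$ safety objective over its own atoms, with a three-state automaton. It follows that no polynomial-time learner finds such profiles unless PSPACE = BPP, and that polynomial-size circuits cannot always represent them unless PSPACE = MA. The main tool is an interactive protocol for PSPACE whose referee, with high probability, either learns the answer or exposes a constant fraction of all prover bits as wrong.

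**Keywords:** Rational Synthesis, Stochastic Games, Temporal Objectives, Hardness of Approximation, Interactive Proofs

## 1 Introduction

*Temporal logic* lets each agent of a multi-agent system state its goal as a property of whole executions. *Rational synthesis* [12] then asks for strategies that are stable with respect to these goals. Adalat, Hamel-De le Court and Belardinelli [1] approach this problem by reinforcement learning in finite-horizon stochastic games. They compile each objective into an automaton, train a single profile, and assess it by estimating the sum of the agents' regrets.

The product of the automata is exponential in the number of agents, even when every automaton is tiny. One may hope that a learner can avoid this cost. Function approximation need not enumerate the product, a constant error is acceptable in practice, and a few unstable agents may be tolerated. Moreover, a Nash equilibrium need not be rational off the equilibrium path. In turn-based games this last freedom alone gives a polynomial-time algorithm (Proposition 2).

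We show that in concurrent games all these relaxations together do not lower the worst-case complexity. The problem is PSPACE-hard, and backward induction on the full product already runs in polynomial space.

**Contributions.**

1. For one fixed safety objective and an unbounded number of agents, we prove PSPACE-hardness of finding any profile whose average regret is below a small absolute constant (Theorem 1).
2. We construct an *accountable* protocol for PSPACE, in which a failure to reach the answer is blamed on a constant fraction of the individual prover bits (Theorem 2).
3. We derive a completeness result and conditional lower bounds for learning and representing equilibria (Corollaries 1 and 2).

The constant is very small, and we have not tried to optimise it. All proofs are in Appendix A.

## 2 Preliminaries

**Stochastic Games.** A *labelled concurrent stochastic game* has $n$ agents, finitely many states labelled by sets of atoms, an initial state, and a horizon $H$. At each state the agents simultaneously choose legal actions, and the joint action determines the distribution of the next state. Games are *explicit*: the input lists all transition probabilities as rationals and gives $H$ in unary.

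A *strategy* maps histories of states and joint actions to distributions over legal actions. Agents randomise independently. Agent $i$ has an $\mathrm{LTL}_f$ formula [11], and its utility $u_i(\sigma)$ under a profile $\sigma$ is the probability that the label trace satisfies the formula.

**Definition 1 (Regret and NashConv).** The *regret* of agent $i$ is $\Delta_i(\sigma)=\sup_{\sigma_i'}u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)$. We write $\mathsf{NashConv}(\sigma)=\sum_i\Delta_i(\sigma)$. The profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if every regret is at most $\varepsilon$. It is an *average $\varepsilon$-equilibrium* if $\mathsf{NashConv}(\sigma)\le\varepsilon n$.

Every $\varepsilon$-NE is an average $\varepsilon$-equilibrium. So is every profile in which all but an $\varepsilon/2$ fraction of the agents have regret at most $\varepsilon/2$.

The strategies of [1] depend only on the game state, the automaton states and the time. Against such opponents an agent faces a finite-horizon Markov decision process, so restricting its deviations to that class leaves its regret unchanged. Our lower bounds therefore cover those strategies too.

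**The Alternation Objective.** Each agent has its own atoms $\mathsf{acq}$ and $\mathsf{rel}$, and wants them to alternate as the operations on a lock do. Writing $\mathsf W$ for weak until and $\overline{\mathsf X}$ for weak next, its objective is

$$
\begin{aligned}
\varphi_{\rm alt}={}&\mathsf G\neg(\mathsf{acq}\wedge\mathsf{rel})\ \wedge\ (\neg\mathsf{rel}\ \mathsf W\ \mathsf{acq})\\
&\wedge\ \mathsf G\big(\mathsf{acq}\to\overline{\mathsf X}(\neg\mathsf{acq}\ \mathsf W\ \mathsf{rel})\big)\ \wedge\ \mathsf G\big(\mathsf{rel}\to\overline{\mathsf X}(\neg\mathsf{rel}\ \mathsf W\ \mathsf{acq})\big).
\end{aligned}
$$

The automaton has accepting states $0$ (initial) and $1$, and a rejecting sink *dead*. The label $\{\mathsf{acq}\}$ leads from $0$ to $1$, and $\{\mathsf{rel}\}$ leads from $1$ to $0$. The empty label changes nothing, and all other transitions lead to *dead*.

**Definition 2 (Alternation Game).** An *alternation game* is an explicit acyclic game in which every agent has objective $\varphi_{\rm alt}$ over its own atoms. At each state at most two agents have a choice, each between two actions.

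**Problem Statement.** Given a game, find an average $\varepsilon$-equilibrium. One always exists, by backward induction. Since a profile may be exponentially large, we prove hardness of two modest tasks: sampling one play, and estimating one agent's utility. We reduce from the evaluation of a closed quantified Boolean formula (QBF) $\Phi$, whose truth value is written $[\Phi]\in\{0,1\}$.

## 3 Encoding Polynomial Space in Equilibria

**Theorem 1 (Hardness at Constant Average Regret).** *For every rational $\alpha\in(0,1)$ there are a constant $\varepsilon>0$ and a polynomial-time map from QBFs $\Phi$ to alternation games with a distinguished agent $0$, such that every average $\varepsilon$-equilibrium $\sigma$ satisfies*

$$\big|u_0(\sigma)-[\Phi]\big|\le\alpha .$$

Proof in Appendix A.6. Three obstacles shape the construction.

First, a constant fraction of the agents may behave arbitrarily, and that fraction can be chosen adaptively during play. It can therefore destroy any single step of a long computation. Section 3.2 gives a protocol in which no small set of steps is essential.

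Second, an explicit game remembers only logarithmically many bits, so it cannot check that protocol unaided. Section 3.3 stores the transcript in the automata of other agents, using the code of Section 3.1.

Third, those agents can lie at no cost off the equilibrium path, and so punish anyone who starts to tell the truth. Section 3.4 extracts each bit from matching-pennies games, which keep both actions on the path.

### 3.1 Decoding from Inconsistent Answers

The first lemma adapts the parallel decoding of expander codes [22]. We need the decoder to use little memory, and to tolerate coordinates that answer differently each time they are queried.

**Lemma 1 (Robust Reading).** *There is a rational $\delta\in(0,1)$ with the following property. For every sufficiently large power of two $\ell$, one can construct in polynomial time a linear code $C\subseteq\mathbb F_2^\ell$ of dimension at least $\ell/2$, and a deterministic query procedure $\mathsf{Read}(v)$ for each coordinate $v$. The procedure uses $\mathrm{poly}(\ell)$ steps and $O(\log\ell)$ bits of working memory.*

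*Let $c\in C$, and let $S$ be a set of at most $\delta\ell$ coordinates. If every query to a coordinate $u\notin S$ is answered by $c_u$, then $\mathsf{Read}(v)$ returns $c_v$, whatever the other answers are.*

Proof in Appendix A.1. We fix this $\delta$ throughout.

### 3.2 Accountable Protocols

**Definition 3 (Protocol).** A *protocol* has a fixed sequence of slots. Of these, $N$ are *bit slots*, and the others are *coin slots* holding elements of a prime field $\mathbb F_p$. A *transcript* fills all slots, and $\tau_t$ denotes the content of bit slot $t$.

Each bit slot has an *honest bit* $b_t$, which is a function of the earlier slots and need not be efficiently computable. A Boolean circuit, the *referee*, maps the transcript to *verdicts* $V_1,\dots,V_N\in\{0,1,\bot\}$ and an output $\mathsf{out}\in\{0,1,\bot\}$. Slot $t$ is *convicted* if $V_t\ne\bot$ and $\tau_t\ne b_t$.

**Theorem 2 (Accountable Protocol for PSPACE).** *Fix a rational $\eta\in(0,1)$. Every QBF $\Phi$ has a protocol with polynomially bounded $p$, whose slots and referee are constructible in polynomial time, together with a set of "unlucky" transcripts, such that:*

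1. *If each coin is uniform given the earlier slots, the transcript is unlucky with probability at most $\eta$.*
2. *On every other transcript, $\mathsf{out}\in\{[\Phi],\bot\}$ and $V_t\in\{b_t,\bot\}$ for all $t$.*
3. *On every other transcript with $\mathsf{out}=\bot$, at least $\delta N/8$ slots are convicted.*

Proof in Appendix A.2. In the usual protocol for PSPACE, one wrong message causes rejection, and the verifier does not learn what that message should have been. Theorem 2 removes both limitations.

**Arithmetisation.** We use the following fact, due to Shamir [20] and Shen [21]. There are positive integers $T,d,\nu\le\mathrm{poly}(|\Phi|)$ and, over any prime field, polynomials $f_0,\dots,f_T$ in $\nu$ variables of total degree at most $d$, such that:

- $f_0$ can be evaluated in polynomial time, and $f_T(\mathbf 0)=[\Phi]$;
- for $j\ge1$, the value $f_j(x)$ is computable in polynomial time from $x$ and the values of $f_{j-1}$ at two points, the *children* of $x$ at level $j$.

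The children are obtained by setting one coordinate of $x$, determined by $j$, to $0$ and to $1$. Here $f_0$ arithmetises the matrix of $\Phi$, and each later polynomial applies one quantifier or one linearisation.

**Epochs.** Put

$$m=8T,\qquad K=dm,\qquad J=TK,\qquad R=2J,$$

and let $p$ be the least prime above $2TRJK/\eta$. The protocol maintains lists of points $P_0,\dots,P_T$, called *pools*. Initially $P_T=(\mathbf 0)$ and the others are empty. It runs Algorithm 1 for $2T$ epochs.

> **Algorithm 1: One epoch**
>
> 1. **Blocks.** For each $j=1,\dots,T$, pad a copy of $P_j$ with $\mathbf 0$ to $Km$ points and cut it into $K$ blocks of $m$ points. Number the blocks $\beta=1,\dots,J$ by increasing level $j(\beta)$. Let $\gamma_\beta$ be the curve of degree less than $m$ whose values at $1,\dots,m$ are the points of block $\beta$. Put $g_\beta=f_{j(\beta)}\circ\gamma_\beta$, of degree less than $K$, and put $g_{J+1}=0$.
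> 2. **Proposals.** Receive $R$ polynomials of degree less than $K$. The *first gap* of a list is the least $\beta\le J$ such that $g_\beta$ is missing from it, or $J+1$ if none is missing. The honest proposal is $g_\beta$, where $\beta$ is the first gap of this epoch's earlier proposals.
> 3. **Votes.** Receive $R$ indices in $\{1,\dots,J+1\}$. The honest vote is the first gap $\beta^*$ of all $R$ proposals. Let $\hat\beta$ be the least of the most frequent votes.
> 4. **Coin.** Draw $r\in\mathbb F_p$. For every $\beta\le J$, append the children of $\gamma_\beta(r)$ to $P_{j(\beta)-1}$.
> 5. **Opening.** If $\hat\beta\le J$, append the children of $\gamma_{\hat\beta}(1),\dots,\gamma_{\hat\beta}(K)$ to $P_{j(\hat\beta)-1}$.

An epoch adds at most $4K$ points to each pool and none to $P_T$. Hence no pool exceeds $8TK=Km$ points. Each proposal and vote is sent through the bit slots as a codeword of Lemma 1.

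The key is that every proposal is asked to fill the *first* gap. The requested polynomial is either proposed at some point in the epoch, or is still the first gap when the epoch ends. Opening that one block therefore reveals what every proposal should have been. Opening all blocks would make the pools grow exponentially with the level.

### 3.3 The Game

Take the protocol of Theorem 2. Let its referee have fan-in two and $W$ wires, inputs included. Choose an odd $k\ge W$, and let $\ell$ be the power of two in $[4kN,8kN)$. We take $k$ large enough for Lemma 1 to apply to $\ell$.

The agents are the distinguished agent $0$, who never acts, $\ell$ *keepers*, $kN$ *forecasters* and $kN$ *bettors*. Thus

$$n\le 10kN\qquad\text{and}\qquad n\le2\ell. \tag{1}$$

We describe the environment as a program that emits atoms. It has three instructions for each agent:

- $\mathsf{flip}_b$ emits $\mathsf{acq}$ if $b=0$ and $\mathsf{rel}$ if $b=1$. An automaton in state $b$ moves to $1-b$, and any other ends up dead.
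- $\mathsf{test}_b$ performs $\mathsf{flip}_b$ and then $\mathsf{flip}_{1-b}$. It preserves state $b$ and kills otherwise.
- $\mathsf{kill}$ emits both atoms.

**Memory.** The keepers correspond to the coordinates of a code $C$ from Lemma 1. Choose an information set of $C$. Its coordinates, at least $2kN$ in number, are the *cells*. Each cell has a basis codeword equal to $1$ on that cell and $0$ on the other cells. Assign one cell to each wire and one to each bettor. Each cell is written at most once.

- To *store* $0$ in a cell, do nothing.
- To store $1$, go through the support of the cell's basis codeword. Each keeper in it chooses a bit $a$ and receives $\mathsf{flip}_a$.
- To *load* cell $v$, run $\mathsf{Read}(v)$. A queried keeper chooses its answer $a$ and receives $\mathsf{test}_a$.

**Play.** The program has three phases.

1. *Transcript.* Go through the slots in order. For a coin slot, draw a uniform field element and store its bits. For a bit slot $t$, run $k$ *markets* in sequence. In each, a fresh forecaster chooses a bit $w$ while a fresh bettor simultaneously chooses a bit $a$. If $a\ne w$, the forecaster is killed and the bettor receives $\mathsf{flip}_0$. Store $a$ in the bettor's cell. After the $k$ markets, let $\tau_t$ be the majority of the bits $w$, and store it.
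2. *Evaluation.* Evaluate the referee gate by gate, loading the inputs and storing the output of each gate.
3. *Settlement.* For each bettor, load its action $\tilde a$ and the verdict $\tilde V$ of its slot, reading an invalid verdict as $\bot$. Let $Z=1$ if $\tilde V=\tilde a$, let $Z=\frac12$ if $\tilde V=\bot$, and let $Z=0$ otherwise. With probability $\frac23$ the bettor receives $\mathsf{test}_1$. Otherwise it is killed with probability $1-Z$. Finally, load $\mathsf{out}$ and kill agent $0$ unless the result is $1$.

The program runs for polynomially many steps. With the code and the referee hard-wired, it holds only a constant number of counters and bits, one field element, and the working memory of $\mathsf{Read}$. It therefore has polynomially many configurations.

We take these configurations as states, add a step counter, and pad all plays to the same length. The result is an alternation game constructible in polynomial time. We also record the latest choices in the state, so it does not matter whether actions are observed directly.

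Under every profile, the utilities of a forecaster and its bettor are

$$u_{\rm f}=\Pr(a=w),\qquad u_{\rm b}=\tfrac23\Pr(a\ne w)+\tfrac13\,\mathbb E[Z]. \tag{2}$$

### 3.4 Incentive Guarantees

Fix an arbitrary profile $\sigma$. The symbols $b_t$, $V_t$ and $\mathsf{out}$ refer to the transcript actually produced in the first phase, whatever the keepers report later. Let $\mathsf{Fail}$ be the event that more than $\delta\ell$ keepers are dead at the end. Let $\mathsf{Bad}$ be the event that $\mathsf{Fail}$ occurs or the transcript is unlucky.

**Lemma 2 (Reliable Memory).** *Outside $\mathsf{Fail}$, every load returns the stored value. Moreover, $\Pr(\mathsf{Fail})\le\mathsf{NashConv}(\sigma)/(\delta\ell)$.*

Proof in Appendix A.3. The next lemma shows that a market leans towards the honest bit whenever a verdict is likely.

**Lemma 3 (Market Bias).** *Consider a market of slot $t$, and let $h$ be the random history at its start. There is a function $\lambda\ge0$ such that $\mathbb E[\lambda(h)]$ is the sum of the regrets of the market's two agents and, almost surely,*

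$$\Pr(w=b_t\mid h)\ \ge\ \tfrac12+\tfrac18\Pr(V_t\ne\bot\mid h)-\Pr(\mathsf{Bad}\mid h)-5\lambda(h).$$

Proof in Appendix A.4. Later agents may react to the market in any way, and their reaction may decide whether a verdict is given. The lemma holds regardless.

**Lemma 4 (Few Convictions).** *For every $\theta\in(0,1)$, the expected fraction of convicted slots is at most*

$$\theta+\frac{16}{\theta}\left(\Pr(\mathsf{Bad})+\frac{5\,\mathsf{NashConv}(\sigma)}{kN}\right)+\frac{64}{k\theta^2}.$$

Proof in Appendix A.5. Small average regret thus gives few convictions, and by Theorem 2 few convictions force the correct output.

## 4 Complexity Analysis

In this section $\varepsilon_0$ is the constant of Theorem 1 for $\alpha=1/10$. Standard backward induction gives a matching upper bound.

**Proposition 1 (Polynomial Space Suffices).** *Given an explicit game, a deterministic automaton for each objective and a rational $\varepsilon>0$, the mixed actions and utilities of one fixed $\varepsilon$-NE can be computed in polynomial space.*

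Proof in Appendix A.7.

**Corollary 1 (Completeness).** *Consider alternation games in which either all average $\varepsilon_0$-equilibria have $u_0\ge0.9$, or all have $u_0\le0.1$. Deciding which case holds is PSPACE-complete. The same is true with $\varepsilon_0$-NE in place of average $\varepsilon_0$-equilibria.*

This is immediate from Theorem 1 and Proposition 1. In particular, feasibility of the requirement $\mathsf P_{\ge1/2}[\varphi_{\rm alt}]$ for agent $0$ at an $\varepsilon_0$-NE, in the sense of [1], is PSPACE-hard even when all equilibria agree on it by a wide margin.

A circuit *implements* a profile if it samples the joint action from the history and fresh random bits.

**Corollary 2 (Learning and Representation).**

1. *Suppose a randomised polynomial-time algorithm, given any alternation game, outputs with probability at least $2/3$ a circuit implementing an average $\varepsilon_0$-equilibrium. Then PSPACE = BPP.*
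2. *Suppose every alternation game has an average $\varepsilon_0$-equilibrium implemented by a circuit of size polynomial in the game. Then PSPACE = MA.*

Proof in Appendix A.8. The first part covers learners that do not know the dynamics, since episodes can be simulated from the input. The second covers polynomial-size, finite-precision neural policies, however long they are trained.

The experiments of [1] compare an estimate of $\mathsf{NashConv}$ with $0.05$. Corollary 2 shows that, in the worst case, the true value cannot even be brought down to $\varepsilon_0n$.

Two familiar arguments explain the form of our games. Call an automaton state *undecided* if it is not a sink. The automaton of $\varphi_{\rm alt}$ has two undecided states.

**Proposition 2 (Easier Cases).** *Consider explicit games with objectives given by deterministic automata.*

1. *If at most one agent has a choice at each state, a circuit implementing an exact Nash equilibrium can be computed in polynomial time.*
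2. *If each automaton has at most one undecided state, an $\varepsilon$-NE can be computed from $(\varepsilon/H)$-equilibria of one explicit normal-form game per state and time.*

Proof in Appendix A.9.

## 5 Related Work

The game model and the learning question come from Adalat et al. [1]. Lower bounds in rational synthesis usually concern equilibria with prescribed payoffs. Exact constrained existence is undecidable in infinite-horizon stochastic games [26]. Brice, Henzinger and Thejaswini [4] show that its approximate version for stopping games is in EXPTIME and is PSPACE-hard. Rajasekaran and Vardi prove PSPACE-completeness for pure equilibria with automaton goals and a prescribed set of winners [17]. They also study the verification of a given profile in finite-horizon stochastic games with bounded concurrency [18]. Theorem 1 concerns the task of finding an arbitrary equilibrium, which always has a solution. We know of no published PSPACE-hardness result for that task at constant error in explicit games with fixed automaton objectives.

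Constant-error hardness of unconstrained equilibria is known at the level of PPAD, for polymatrix games [19] and for stationary equilibria of discounted stochastic games [10]. Babichenko, Papadimitriou and Rubinstein [3] proposed exempting a constant fraction of the agents, as an equilibrium analogue of the PCP theorem. Theorem 1 has this stronger form of robustness, although for a different class of games and for PSPACE. Paes Leme, Syrgkanis and Tardos [16] prove PSPACE-hardness for subgame-perfect equilibria of sequential games, where non-credible threats are excluded by definition.

Our protocol builds on arithmetisation and on the merging of queries along curves [14, 20, 21, 25]. Probabilistically checkable debates [8] give constant-gap PSPACE-hardness for optimal play. Rational proofs [2, 7] pay provers through a trusted verifier. Here the verifier's memory is held by strategic agents, and the conclusion must hold in every approximate equilibrium. The idea that an answer must be announced because it would otherwise be computed later resembles Brun's argument about closed timelike curves [5]. Encoding a number in the bias of a matching-pennies player is standard in equilibrium reductions [9, 13]. Protecting faulty memory with low-density codes goes back to Taylor [23].

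## 6 Conclusions and Future Work

With an unbounded number of agents, one three-state objective makes equilibrium computation PSPACE-hard at constant average regret. Under standard complexity assumptions, an efficient and general guarantee for learning Nash equilibria must therefore rest on more than simple formulas and a constant tolerance.

Two questions remain open. Our keepers overwrite their automaton state many times, so the proof does not cover write-once objectives such as $\mathsf F\,\mathit{goal}\wedge\mathsf G\,\neg\mathit{collision}$. Also, $\varepsilon_0$ is tiny, and we do not know the complexity at a per-agent tolerance such as $0.05$.

## Appendix A: Technical Details

### A.1 Proof of Lemma 1

We use the lossless expanders of [6]. There are constants $q\in\mathbb N$ and $\delta\in(0,1)$, which we take rational, such that for every large power of two $\ell$ the following bipartite graph is constructible in polynomial time. It has $\ell$ left vertices of degree $q$ and $\ell/4$ right vertices, and every left set $U$ with $|U|\le2\delta\ell$ has at least $\frac{31}{32}q|U|$ neighbours.

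Merge parallel edges, and split each right vertex into as few pieces of degree at most $4q$ as possible. No neighbourhood shrinks, and at most $\ell/4+q\ell/(4q)=\ell/2$ right vertices result. Call them *checks*. Expansion of singletons shows that all left degrees lie in $[q/2,q]$. Let $C$ consist of the words with even parity on the neighbourhood of every check. Its dimension is at least $\ell/2$.

*The procedure.* $\mathsf{Est}_0(v)$ queries $v$. For each check adjacent to $v$, $\mathsf{Est}_{i+1}(v)$ computes the parity of $\mathsf{Est}_i(u)$ over that check's neighbours $u\ne v$. It returns the majority of these parities, breaking ties by $0$. Every call is evaluated afresh.

Put $\mathsf{Read}=\mathsf{Est}_{\log_2\ell}$. The recursion has constant branching and logarithmic depth. Each frame holds $O(1)$ bits, namely edge indices, a partial parity and a count. The current vertex is determined by $v$ and the edge indices. This gives the resource bounds.

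*Correctness.* Put $S_0=S$. Let $S_{i+1}$ contain the vertices $v$ for which at least half of the adjacent checks have a neighbour in $S_i\setminus\{v\}$. By induction, every call $\mathsf{Est}_i(v)$ with $v\notin S_i$ returns $c_v$. It suffices to prove inductively that $|S_{i+1}|\le|S_i|/2$, since then $|S_{\log_2\ell}|\le\delta<1$.

This is clear if $S_i$ is empty. Otherwise suppose it fails, and choose $S'\subseteq S_{i+1}$ with $|S_i|/2<|S'|\le|S_i|$. The set $U=S_i\cup S'$ has size at most $2|S_i|\le2\delta\ell$.

Call a check *shared* if it has at least two neighbours in $U$. The number of edges leaving $U$ exceeds the number of its neighbours by at most $q|U|/32$. A shared check with $e$ edges from $U$ contributes $e-1\ge e/2$ to this excess. Hence at most $q|U|/16\le q|S_i|/8$ edges join $U$ to shared checks.

Each vertex of $S'$ has at least $q/4$ such edges. Therefore $|S'|\le|S_i|/2$, a contradiction. ∎

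### A.2 Proof of Theorem 2

*Encoding.* The protocol has $4TR$ messages, counting proposals and votes. Choose a code from Lemma 1 of polynomial length $\ell'$ whose dimension suffices for any message, and encode messages on an information set. Each message occupies $\ell'$ bit slots, so $N=4TR\ell'$.

A received word is decoded by running $\mathsf{Read}$ on the information coordinates. An ill-formed result is replaced by a fixed message of the required type. The honest bits are the encoding of the honest message, which depends only on earlier slots. By Lemma 1, if the decoded message is not the honest one, then more than $\delta\ell'$ of the received bits differ from the honest bits.

The referee may *rule* on a message by naming what it should have been. The verdicts of its slots are then the encoding of that ruling. All other verdicts are $\bot$.

*Unlucky transcripts.* Call a transcript unlucky if, in some epoch, some proposal $g$ and block $\beta\le J$ satisfy $g\ne g_\beta$ and $g(r)=g_\beta(r)$. Both polynomials are fixed before $r$ is drawn and have degree less than $K$. A union bound gives probability at most $2TRJK/p\le\eta$, which proves part 1.

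The referee tests whether a proposal equals $g_\beta$ by comparing their values at $r$. From now on assume that the transcript is not unlucky, so these tests are exact. On unlucky transcripts the referee runs the same procedure, and its results are irrelevant.

*The referee.* All pools and curves are computable from the transcript. Let $P_j^e$ be pool $j$ after epoch $e$, with $P_j^0$ the initial pool. The referee processes the epochs backwards, $e=2T,\dots,1$, with a counter $D$ that starts at $0$. It maintains the following invariant.

> When epoch $e$ is next to be processed, the values of $f_j$ on $P_j^e$ are known for all $j\le D$.

This holds initially because $f_0$ can be evaluated directly. If $D$ reaches $T$, the referee stops and outputs $f_T(\mathbf 0)=[\Phi]$. If the epochs run out first, it outputs $\bot$.

Suppose $D<T$, and consider epoch $e$. A block $\beta\le(D+1)K$ has level at most $D+1$. By step 4 and the invariant, the referee can compute $g_\beta(r)$ from the children of $\gamma_\beta(r)$. It thus knows which proposals equal $g_\beta$. In particular it knows whether $\beta^*\le(D+1)K$, and if so it knows $\beta^*$. There are three cases.

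*Case 1: $\beta^*>(D+1)K$.* Every $g_\beta$ of level $D+1$ has been identified among the proposals. Evaluating these polynomials at $1,\dots,m$ gives $f_{D+1}$ on $P_{D+1}^{e-1}$. The referee increments $D$.

*Case 2: $\beta^*\le(D+1)K$ and $\hat\beta\ne\beta^*$.* The referee rules that every vote should have been $\beta^*$. Since $\hat\beta$ received at least as many votes as $\beta^*$, at least $R/2$ votes are dishonest.

*Case 3: $\hat\beta=\beta^*\le(D+1)K$.* By step 5 and the invariant, the referee can compute $g_{\beta^*}$ at $K$ distinct points, and it interpolates. It has already identified $g_1,\dots,g_{\beta^*-1}$ among the proposals. The first gap of every prefix of the proposals is at most $\beta^*$. The referee can therefore compute every honest proposal of the epoch, and it rules accordingly.

In this case the first gap never decreases, stays in $\{1,\dots,J\}$, and increases with each honest proposal. So fewer than $J=R/2$ proposals are honest.

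In all three cases the invariant is preserved, because $P_j^{e-1}\subseteq P_j^e$. All rulings name the honest message, which proves part 2. The referee runs in polynomial time, so it has a polynomial-time constructible circuit.

If $\mathsf{out}=\bot$, Case 1 occurred fewer than $T$ times, so Cases 2 and 3 occurred more than $T$ times in total. The referee then ruled on at least $TR/2$ dishonest messages. These contain at least $\delta\ell'TR/2=\delta N/8$ convicted slots, which proves part 3. ∎

### A.3 Proof of Lemma 2

At any point between memory operations, let $c\in C$ be the sum of the basis codewords of the cells in which $1$ has been stored. A keeper that is alive at the end chose its current automaton state at every move. By induction over the operations, such a keeper $v$ is in state $c_v$ between operations and answers every query with $c_v$.

Outside $\mathsf{Fail}$, apply Lemma 1 with $S$ the set of keepers that are dead at the end. The lemma holds for every sequence of answers, so it does not matter that $S$ depends on the play. Hence every load is correct.

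A keeper can secure utility $1$ by always choosing its automaton state. Its regret is therefore its probability of dying. The expected number of dead keepers is at most $\mathsf{NashConv}(\sigma)$, and Markov's inequality gives the bound. ∎

### A.4 Proof of Lemma 3

Fix a history $h$ of positive probability. It determines the honest bit $b=b_t$. Put

$$x=\Pr(a=b\mid h),\qquad y=\Pr(w=b\mid h).$$

Let $z_+$ be the expectation of $Z$ when the bettor plays $b$ at $h$ and all other choices follow $\sigma$. Define $z_-$ likewise for $1-b$. Both are defined even if the bettor's action has probability zero under $\sigma$.

By (2), the bettor's advantage of $b$ over $1-b$ is

$$\tfrac23(1-2y)+\tfrac13(z_+-z_-)=\tfrac43(y^*-y),\qquad\text{where } y^*=\tfrac12+\tfrac14(z_+-z_-)\in\left[\tfrac14,\tfrac34\right].$$

The forecaster's advantage of $b$ over $1-b$ is $2x-1$. The sum of the two gains from best-responding at $h$ is therefore

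$$\lambda(h)=\tfrac43\big[(1-x)(y^*-y)^++x(y-y^*)^+\big]+(1-y)(2x-1)^++y(1-2x)^+ .$$

Each of the two agents acts only in this market, so its strategy does not affect the distribution of $h$. Hence $\mathbb E[\lambda(h)]$ is the sum of their regrets.

If $x>\frac34$, then $\lambda\ge(y-\frac34)^++\frac12(1-y)\ge\frac18$. If $x<\frac14$, then $\lambda\ge(\frac14-y)^++\frac12y\ge\frac18$. In both cases the claimed lower bound on $y$ is at most $0$, so it holds.

Now let $x\in[\frac14,\frac34]$. Then $\lambda\ge\frac13(y^*-y)$, so $y\ge y^*-3\lambda$. Write $A$ for the event $V_t\ne\bot$. Outside $\mathsf{Bad}$ all loads are correct and $V_t\in\{b,\bot\}$. Since $Z\in[0,1]$, on every play we have

$$
\begin{aligned}
Z&\ge\tfrac12+\tfrac12\mathbf 1_A-\mathbf 1_{\mathsf{Bad}}&&\text{if }a=b,\\
Z&\le\tfrac12-\tfrac12\mathbf 1_A+\mathbf 1_{\mathsf{Bad}}&&\text{if }a\ne b.
\end{aligned}
$$

Both values of $a$ have conditional probability at least $\frac14$. So every event $B$ satisfies

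$$\Pr(B\mid h)\le\Pr(B\mid h,a=b)+\Pr(B\mid h,a\ne b)\le4\Pr(B\mid h).$$

It follows that $z_+-z_-\ge\frac12\Pr(A\mid h)-4\Pr(\mathsf{Bad}\mid h)$. Substituting this into $y\ge y^*-3\lambda$ proves the lemma. ∎

### A.5 Proof of Lemma 4

Fix a slot $t$, and let $A$ be the event $V_t\ne\bot$. For the slot's $i$-th market, let $h_i$ be the starting history, $w_i$ the forecaster's bit, and $\lambda_i$ the function from Lemma 3. Put

$$M_i=\Pr(A\mid h_i),\qquad y_i=\Pr(w_i=b_t\mid h_i),\qquad e_i=\Pr(\mathsf{Bad}\mid h_i)+5\lambda_i(h_i).$$

Consider three events.

1. *$A$ occurs and $M_i<\theta$ for some $i$.* Conditioning on the history at the first such $i$ bounds the probability by $\theta$.
2. *$\frac1k\sum_ie_i>\theta/16$.* By Markov's inequality, this has probability at most $\frac{16}\theta\big(\Pr(\mathsf{Bad})+\frac5k\sum_i\mathbb E\lambda_i\big)$.
3. *$\frac1k\sum_i\big(y_i-\mathbf 1[w_i=b_t]\big)\ge\theta/16$.* The summands are martingale differences of variance at most $\frac14$. By Chebyshev's inequality, this has probability at most $64/(k\theta^2)$.

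Suppose $A$ occurs and none of the three events does. By Lemma 3,

$$\frac1k\sum_i\mathbf 1[w_i=b_t]>\frac1k\sum_iy_i-\frac\theta{16}\ge\frac12+\frac\theta8-\frac\theta{16}-\frac\theta{16}=\frac12 ,$$

so $\tau_t=b_t$. The probability that slot $t$ is convicted is thus at most the sum of the three bounds.

Now average over $t$. The markets have disjoint sets of agents, so the terms $\mathbb E\lambda_i$ over all markets sum to at most $\mathsf{NashConv}(\sigma)$. ∎

### A.6 Proof of Theorem 1

Put

$$\theta=\frac{\alpha\delta}{48},\qquad\varepsilon=\eta=\frac{\delta\theta^2}{848}.$$

Build the game of Section 3.3 with the least admissible $k\ge64/\theta^3$. Let $\sigma$ satisfy $\mathsf{NashConv}(\sigma)\le\varepsilon n$.

The coins of the transcript are uniform chance moves, so Theorem 2 applies. Together with Lemma 2 and (1), it gives

$$\Pr(\mathsf{Bad})\le\frac{2\varepsilon}\delta+\varepsilon\le\frac{3\varepsilon}\delta\le\frac\alpha2 .$$

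By Lemma 4 and (1), the expected fraction of convicted slots is at most

$$\theta+\frac{16}\theta\left(\frac{3\varepsilon}\delta+50\varepsilon\right)+\theta\ \le\ 2\theta+\frac{848\,\varepsilon}{\delta\theta}=3\theta .$$

By Markov's inequality, this fraction reaches $\delta/8$ with probability at most $24\theta/\delta=\alpha/2$.

With probability at least $1-\alpha$, therefore, $\mathsf{Bad}$ does not occur and fewer than $\delta N/8$ slots are convicted. In that case Theorem 2 gives $\mathsf{out}=[\Phi]$, and by Lemma 2 the environment computes and loads this value correctly. Agent $0$ then survives exactly when $\Phi$ is true. ∎

### A.7 Proof of Proposition 1

Let $A_{\rm tot}$ be the total number of individual actions, and put $G=\lceil2A_{\rm tot}H/\varepsilon\rceil$. We define the profile recursively on triples consisting of a game state, a tuple of automaton states and a time. At time $H$ the utilities are the acceptance indicators.

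At an earlier triple, compute the utilities of the profile at all successors and form the resulting stage game. Select the lexicographically first $(\varepsilon/H)$-equilibrium whose probabilities are multiples of $1/G$. Such an equilibrium exists: rounding an exact one [15] changes each expected payoff, with or without a deviation, by at most $A_{\rm tot}/G$.

By backward induction, no deviation from time $t$ gains more than $(H-t)\varepsilon/H$.

Let $Q$ be a common denominator of the transition probabilities. The utilities at time $t$ have denominator $(G^nQ)^{H-t}$, so they have polynomial length. The recursion has depth $H$, and each frame stores polynomially many such numbers. ∎

### A.8 Proof of Corollary 2

Given $\Phi$, build the game of Theorem 1 with $\alpha=1/10$. Its chance moves can be simulated with exponentially small error.

For part 1, run the algorithm, sample one play from its circuit, and accept if agent $0$ survives. The answer is correct with probability at least $\frac23\cdot\frac9{10}=\frac35$, up to the simulation error. Hence QBF evaluation is in BPP.

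For part 2, Merlin sends a circuit. Arthur samples one play, extracts the transcript, runs the referee himself, and accepts if $\mathsf{out}=1$. If $\Phi$ is true, Appendix A.6 shows that a circuit implementing an average $\varepsilon_0$-equilibrium is accepted with probability at least $9/10$. If $\Phi$ is false, acceptance requires an unlucky transcript, which has probability at most $\eta<1/10$ for any circuit. Hence QBF evaluation is in MA. ∎

### A.9 Proof of Proposition 2

Part 1 is the classical threat construction [24]. For each agent $i$, solve by backward induction the zero-sum game in which all others minimise $u_i$. Its value $v_i$ and pure optimal strategies depend only on the game state, the time and the automaton state of $i$. They are therefore computable in polynomial time.

Let each agent play its own maximising strategy until some agent $i$ first deviates. The others then switch to their minimising strategies against $i$. Before any deviation, the continuation utility of $i$ is at least $v_i$. A deviation yields at most $v_i$, so the profile is a Nash equilibrium.

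For part 2, run backward induction on pairs of a state and a time. Evaluate each agent's payoffs as if its automaton were currently in its undecided state, and use a constant payoff if it has none. Choose an $(\varepsilon/H)$-equilibrium of each stage game. At any history, an agent either has exactly these continuation payoffs, or is in a sink and is indifferent. Its regret is therefore at most $\varepsilon$. ∎
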